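# The Cost of Exact Integration: A Sharp Threshold for Quadratic Neural ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of a neural network can sometimes be obtained by integrating a simple differential equation. Hashimoto, Hirono and Sannai obtained linear layers in this way, and obtained self-attention without activation, to leading order, from one pulse of a cubic force. We determine how far this integrated relation extends and what it costs. In dimension $d\ge2$, every orientation-preserving analytic embedding of a compact convex set is exactly the input-output map of a quadratic neural ODE with no hidden variables. For any $\sigma>d$, the force can be a train of pulses whose $j$-th largest has size $O(\exp(-j^{1/\sigma}))$. For $\sigma<d$ this fails, even with forces of higher degree and with hidden variables. The critical exponent is therefore the dimension of the data. The weights can also be chosen in any Gevrey class of order greater than $d+1$, whereas no order less than $d$ suffices. The construction applies to invertible softmax attention layers, and it gives analytic neural ODEs a quadratic gauge.

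## 1 Introduction

Neural ODEs (Chen et al., 2018) describe a deep network as a motion of its data. Many different motions produce the same input-output map. Hashimoto et al. (2024) interpreted this freedom as a gauge symmetry, given by spacetime diffeomorphisms that are trivial at the initial and final times. To carry the symmetry over to discrete architectures, they used an *integrated relation*, in which a whole layer is the flow map of an ODE.

Their relation is exact for linear layers. For self-attention they drop the activation, apply one instantaneous pulse of a cubic force, and work to leading order in its strength. It is natural to ask whether further pulses can remove the error entirely, and how fast their strengths can decay.

The difficulty is that a polynomial force of fixed degree has only finitely many weights, each depending on time alone, and these must steer a continuum of inputs. Lie-bracket methods give exact interpolation of finite data sets (Cuchiero et al., 2020; Marcotte & Bruna, 2026) and approximation of diffeomorphisms (Agrachev & Sarychev, 2019; 2020; Cai & Tai, 2026). Exact representation is known when the controls also depend on position (Agrachev & Caponigro, 2009), and for scalar germs when infinitely many monomials are controlled (Brudnyi, 2003). For the ensemble of Bloch equations, exact controllability with bounded controls fails (Beauchard et al., 2009). On the quantitative side, rectified power networks of size $N$ approximate holomorphic functions with error $\exp(-cN^{1/d})$ (Opschoor et al., 2022). Those networks use hidden neurons and are chosen separately for each accuracy.

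We show that a single quadratic ODE on the data space attains this exponent, up to an arbitrarily small loss, and has no error once all its pulses are included (Theorem 2.1). The exponent cannot be improved (Theorem 2.2).

The proof is a renormalization argument. A map close to the identity on a polydisc of radius $R$ is split into factors which, in suitable birational coordinates, extend to polydiscs of radius about $R^{\theta_j}$. Counting Taylor coefficients suggests that $\sum_j\theta_j^{-d}$ cannot be less than $1$. We keep this sum bounded while making every $\theta_j$ large (Sec. 3). Iteration produces a tree of pulses of the required size (Sec. 4).

Our contributions are the following.

- We represent all orientation-preserving analytic embeddings of compact convex sets exactly by quadratic neural ODEs, with the optimal decay exponent for the pulses (Theorems 2.1 and 2.2).
- We place the critical Gevrey order of the weights in the interval $[d,d+1]$.
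- We obtain an exact integrated relation for invertible attention layers and feedforward networks with analytic activations (Sec. 5).

## 2 The quadratic gauge and its cost

### 2.1 Pulsed neural ODEs

A *quadratic neural ODE* is the linear neural ODE with its lowest nonlinear correction,

$$
\dot x^i=b^i(t)+\sum_j w^i{}_j(t)x^j+\sum_{j,k}\lambda^i{}_{jk}(t)x^jx^k,\qquad 0\le t\le1 .
$$

Its input-output map is $x(0)\mapsto x(1)$. For the lower bound we allow polynomial forces of any fixed degree. We also allow *hidden variables*, which start at zero and are discarded at $t=1$.

For a polynomial vector field $P$, let $\|P\|$ be the sum of the absolute values of its coefficients, and let $e^P$ be its time-one map. We call a neural ODE *pulsed* if it has the form

$$
\dot x=\sum_{j\ge1}\chi_j(t)P_j(x),\qquad \sum_j\|P_j\|<\infty ,
$$

where the functions $\chi_j\ge0$ have integral one and are supported in intervals with disjoint interiors. The index $j$ need not follow the order in time. The profiles $\chi_j$ do not affect the input-output map, which is the time-ordered product of the maps $e^{P_j}$.

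A function $u$ belongs to the Gevrey class $G^s$ if $\sup|u^{(k)}|\le A^{k+1}k!^s$ for some $A$ and all $k$. The class $G^1$ consists of the analytic functions.

Throughout, $|x|$ is the maximum norm and $\mathbb D_R$ is the open complex disc of radius $R$. Complex domains are invariant under conjugation. Holomorphic maps and vector fields are assumed to commute with conjugation, so that they are real on real points. Juxtaposition of maps means composition.

### 2.2 The critical exponent is the data dimension

Wherever it is defined, the input-output map of a polynomial neural ODE without hidden variables is an orientation-preserving analytic embedding. On convex sets this is the only restriction.

**Theorem 2.1.** *Let $d\ge2$ and $\sigma>d$. Let $f$ be an orientation-preserving real-analytic embedding into $\mathbb R^d$ of a neighborhood of a compact convex set $K\subset\mathbb R^d$. Then $f|_K$ is the input-output map of a pulsed quadratic neural ODE on $\mathbb R^d$ such that*

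$$
\|P_j\|=O\big(\exp(-j^{1/\sigma})\big) \tag{1}
$$

*and the weights belong to $G^{\sigma+1}$.*

Neither the degree nor the dimension can be lowered. Linear neural ODEs give affine maps, and scalar quadratic ones give Möbius maps. Secs. 3 and 4 prove the theorem for maps close to the identity on a large polydisc, and Appendix B deduces the general case. We first show that the exponent is optimal.

**Theorem 2.2.** *Let $d\ge2$. There is an orientation-preserving analytic embedding $f$ of a neighborhood of $[-1,1]^d$ with the following property. Suppose that a polynomial neural ODE, of any degree and with any number of hidden variables, has input-output map $f$ near the origin. Then, for every $1\le\sigma<d$, it is not a pulsed ODE satisfying (1), and its weights are not piecewise $G^\sigma$ with finitely many pieces.*

The proof is an entropy comparison in the manner of Kolmogorov & Tikhomirov (1959). Shirikyan (2007) used entropy to disprove exact controllability of the Euler equations.

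*Proof.* Let

$$
f(x)=x+e_1\sum_{|\alpha|\ge2}c_\alpha\rho^{|\alpha|}x^\alpha ,
$$

where $|\alpha|$ is the total degree and the $c_\alpha$ are independent and uniform in $[-1,1]$. Fix $\rho>0$ so small that $\|Df-I\|<1/2$ on $\mathbb D_2^d$ for all choices of coefficients. We show that $f$ has the stated property almost surely.

Fix the degree, the number of hidden variables and a rational $\sigma<d$. Fix also an integer $A$ bounding the constant in (1) or in the Gevrey estimate, the number of pieces, the $L^1$ norm of the weights, and the trajectory of the origin. There are countably many such classes of ODEs, so it suffices to treat one.

By Gronwall's inequality, all input-output maps in the class are holomorphic on a common polydisc $\mathbb D_r^d$ with $r\le1$. A small change $\epsilon$ of the weights in $L^1$ changes the map there by at most $C\epsilon$.

For a large integer $J$, we divide the class into at most $\exp(CJ^{\sigma+1})$ subsets, within each of which the maps differ by at most $Ce^{-J}$ on $\mathbb D_r^d$.

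- In the pulsed case, the pulses after the first $N=\lceil CJ^\sigma\rceil$ have total size at most $e^{-J}$. Record the time order of the first $N$ pulses, and their coefficients to precision $e^{-J}/N$.
- In the Gevrey case, record the break points to precision $e^{-J}$. Divide the pieces into $O(J^{\sigma-1})$ intervals of length at most $J^{1-\sigma}/(eA)$. On each interval the Taylor polynomial of degree $J-1$ has error at most $Ae^{-J}$. After rescaling the interval to length one, its coefficients are bounded by $A$. Record them to precision $e^{-J}/J$.

If two of our series belong to the same subset, Cauchy's estimate gives

$$
|c_\alpha-c'_\alpha|\le Ce^{-J}(\rho r)^{-|\alpha|}\le e^{-J/2}\qquad\text{for }|\alpha|\le cJ .
$$

There are at least $c'J^d$ such indices. The outer probability that $f$ is represented in the class is therefore at most $\exp(CJ^{\sigma+1}-c'J^{d+1}/2)$, which tends to zero. ∎

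## 3 Splitting by changes of coordinates

### 3.1 From vector fields to maps

The following lemma turns an additive splitting of vector fields into a factorization of maps. It is a real, quantitative variant of the splitting lemma of Forstnerič (2003), and it is proved by the same rapidly convergent iteration.

Let $(D_t)_{0\le t\le1}$ be an increasing family of open subsets of $\mathbb C^d$. Let $E_1,E_2\subset\mathbb C^d$ be open, let $K\subset\mathbb R^d$ be compact, and let $M\ge1$. Write $K'$ for the closed real $1/M$-neighborhood of $K$. Write $E_i'$ for the set of points at distance greater than $1/M$ from the complement of $E_i$. Let $s_1,s_2$ be analytic embeddings of a real neighborhood of $K'$, and assume $K'\subset D_0$ and $s_i(K')\subset E_i'$.

**Lemma 3.1.** *Suppose that the following hold whenever $t'<t$.*

*(a) $D_t$ contains the $(t-t')/M$-neighborhood of $D_{t'}$.*

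*(b) Every bounded holomorphic vector field $c$ on $D_t$ is a sum $a_1+a_2$ of holomorphic fields on $D_{t'}$. The push-forward $(s_i)_*a_i$ agrees on $s_i(K')$ with a holomorphic field $\tilde a_i$ on $E_i$. All four fields are bounded by $M(t-t')^{-2}\sup|c|$.*

*Then every holomorphic map $f$ on $D_1$ with $\epsilon=\sup|f-\mathrm{id}|\le c_0M^{-3}$ satisfies*

$$
f=(s_1^{-1}f_1s_1)(s_2^{-1}f_2s_2)\quad\text{on }K,
$$

*where $f_i$ is holomorphic on $E_i'$ and $|f_i-\mathrm{id}|\le C_0M\epsilon$. The second factor maps $K$ into $K'$. The constants $c_0,C_0>0$ are absolute.*

The proof is given in Appendix A.

### 3.2 Two moves

Let $R$ be a large parameter and put $\mathbf 1=(1,\dots,1)$. A *type* is a finite set $T\subset\mathbb Z^d$ in which at least one element has all entries positive. For $0<\kappa\le1$ it defines a union of polydiscs,

$$
\mathbb D_T(\kappa)=\bigcup_{\theta\in T}\{\,|x_i|<\kappa R^{\theta_i}\text{ for all }i\,\}.
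$$

In this subsection $x,y$ denote two chosen coordinates and $z$ denotes the others. Let $\mathcal S$ be the group generated, for all choices of $x,y$ and all integers $r\ge2$, by the birational maps

$$
\phi(x,y,z)=(x,xy,z),\qquad \psi_r(x,y,z)=\Big(x,\frac{y+x^r}{2},z\Big).
$$

Its elements are local diffeomorphisms fixing $\mathbf 1$.

We write $T\Rightarrow(T_1,\dots,T_m)$ if there are $s_1,\dots,s_m\in\mathcal S$ and a real neighborhood $W$ of $\mathbf 1$ with the following property. For every $\kappa$ there is $\kappa'$, and then for every $B\ge1$ there is $A$, such that for all large $R$ each holomorphic $f$ with $|f-\mathrm{id}|\le R^{-A}$ on $\mathbb D_T(\kappa)$ factors as

$$
f=(s_1^{-1}f_1s_1)\cdots(s_m^{-1}f_ms_m)\quad\text{on }W,
$$

where $f_j$ is holomorphic and $|f_j-\mathrm{id}|\le R^{-B}$ on $\mathbb D_{T_j}(\kappa')$.

Such relations can be substituted into one another, after shrinking $W$. Any $T_j$ may also be replaced by a type with a smaller domain. Below we display only the $x$ and $y$ entries of a type, since the others do not change. We apply Lemma 3.1 with $K=[3/4,5/4]^d$ and with $M$ a sufficiently large fixed power of $R$.

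**Lemma 3.2 (monomial move).** *For every type $T$ we have $T\Rightarrow(T',T'')$, where*

$$
T'=\{(p,p+q):(p,q)\in T\},\qquad T''=\{(p+q,q):(p,q)\in T\}.
$$

*Proof.* Take $D_t=\mathbb D_T(\kappa(1+t)/2)$, which satisfies (a). Expand $c$ in powers of $x,y$, with coefficients depending on $z$. By Cauchy's estimates, on each polydisc of $D_{t'}$ the suprema of the terms sum to at most $C(t-t')^{-2}\sup|c|$.

Let $a_1$ consist of the following terms, shown with their push-forwards under $(X,Y)=(x,xy)$:

$$
\begin{aligned}
x^iy^j\partial_x&\mapsto X^{i-j}Y^j\partial_X+X^{i-j-1}Y^{j+1}\partial_Y &&(i>j),\\
x^iy^j\partial_y&\mapsto X^{i-j+1}Y^j\partial_Y &&(i\ge j-1),\\
x^iy^j\partial_z&\mapsto X^{i-j}Y^j\partial_z &&(i\ge j).
\end{aligned}
$$

No negative powers occur. On the bidisc of radii $(r_x,r_xr_y)$, each monomial on the right has supremum $r_x^ir_y^j$ times one of $1,r_y,r_x$. Hence $\phi_*a_1$ is holomorphic on $\mathbb D_{T'}(\kappa^2/4)$ and satisfies the bound in (b).

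The remaining terms satisfy the same conditions with $x$ and $y$ exchanged, and they form $a_2$. Lemma 3.1 applies, with $s_1=\phi$ and $s_2(x,y,z)=(xy,y,z)$. ∎

This move never increases the radius available to a function of $x$ alone. The second move does so.

**Lemma 3.3 (shear move).** *For integers $p\ge1$ and $r\ge2$,*

$$
\{(p,rp)\}\Rightarrow\big(\{(rp,rp)\},\dots,\{(rp,rp)\}\big),
$$

*with $2r$ types on the right.*

*Proof.* For $k\ge0$ put

$$
T_k=\{\,(p,(r+k)p),\ (rp,(k+2-r)rp)\,\}.
$$

We first prove $\{(p,rp)\}\Rightarrow(T_0,T_0)$, with $s_1=\psi_r$ and $s_2=\mathrm{id}$. Set

$$
X=x/R^p,\qquad Y=y/R^{rp},\qquad U=(Y+X^r)/2,\qquad \tau_t=(1+t)\kappa^r/6 .
$$

Let $D_t$ be given by $|U|,|Y|<\tau_t$ and $|z_l|<\tau_tR^{\theta_l}$, where $\theta_l$ are the entries not displayed. Since $X^r=2U-Y$, the set $D_1$ lies in the given polydisc, and (a) holds.

Averaging over the rotations $X\mapsto\omega X$ with $\omega^r=1$ writes each component of $c$ as

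$$
\sum_{e=0}^{r-1}X^ec_e(U,Y,z),\qquad |X^ec_e|\le\sup|c|,
$$

with $c_e$ holomorphic. When $|U|$ is close to $\tau_t$ we have $|X|^r\ge\tau_t/2$. The maximum principle in $U$ therefore gives $|c_e|\le C\sup|c|$.

Expand $c_e$ in monomials $U^iY^j$. Put the terms with $i\ge j$ in $a_1$ and the others in $a_2$. Both fields are bounded on $D_{t'}$ by $C(t-t')^{-2}\sup|c|$.

Now let $\Lambda$ be $1$ or $R^{(r-1)p}$, and suppose that $|X|<\tau_0\Lambda/2$ and $|U|<\tau_0\Lambda^{-r}/2$. Then $|Y|<3\tau_0\Lambda^r/2$, so for $i\ge j$,

$$
|U^iY^j|=|U|^{i-j}|UY|^j\le\tau_0^{\,i+j}.
$$

Thus the series for $a_1$ converges on these two polydiscs in $(X,U)$. The factors $X^e$ and the Jacobian of $\psi_r$ cost only a fixed power of $R$. Hence $(\psi_r)_*a_1$ satisfies (b) on $\mathbb D_{T_0}(\tau_0/2)$. Exchanging $U$ and $Y$ gives the same conclusion for $a_2$ in the original coordinates. Lemma 3.1 proves the first relation.

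By Lemma 3.2, $T_k\Rightarrow(T_{k+1},T_k'')$. The type $T_k''$ contains $((r+k+1)p,(r+k)p)$, and $T_{r-1}$ contains $(rp,rp)$. Each of $T_0'',\dots,T_{r-2}'',T_{r-1}$ may therefore be replaced by $\{(rp,rp)\}$. So each copy of $T_0$ yields $r$ factors. ∎

### 3.3 Counting the factors

**Proposition 3.4.** *For every integer $\Theta\ge1$ there are integers $\theta_1,\dots,\theta_m\ge\Theta$ such that*

$$
\{\mathbf 1\}\Rightarrow(\{\theta_1\mathbf 1\},\dots,\{\theta_m\mathbf 1\}),\qquad \sum_j\theta_j^{-d}\le2^{d+1}.
$$

*Proof.* Define the *volume* of a one-element type to be the reciprocal of the product of its entries. The monomial move preserves total volume, by the Farey identity

$$
\frac1{p(p+q)}+\frac1{(p+q)q}=\frac1{pq}.
$$

Starting from $\{\mathbf 1\}$, apply this move in the first two coordinates to all factors, for $2\Theta$ rounds. The total volume is still $1$, and every type has an entry greater than $2\Theta$.

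Round the first two entries of each type down to powers of two. The total volume is now at most $4$, and the largest entry $q$ of each type exceeds $\Theta$.

If another entry $p$ is smaller than $q$, apply the shear move with $r=q/p$. It produces $2r$ types, each with $1/r$ of the previous volume, so it doubles the total. After at most $d-1$ such rounds, all entries of each type are equal. ∎

## 4 Renormalization

### 4.1 Finitely many pulses

A *word* is a finite composition of germs $e^Q$ at the origin, with each $Q$ homogeneous of degree two. Words form a group, and this group is normalized by $\mathrm{GL}(d,\mathbb R)$.

**Lemma 4.1.** *(i) For $s\in\mathcal S$, the germ $x\mapsto s(\mathbf 1+x)-\mathbf 1$ has the form $Vw$, with $V$ linear and $w$ a word.*

*(ii) Every compact set of $N$-jets tangent to the identity is realized by words of bounded length whose fields satisfy $\|Q\|\le1$.*

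*Proof.* (i) It suffices to treat the generators. The map

$$
g(x,y)=(x,(1+x)y)=e^{x^2\partial_x}\,e^{xy\partial_y-x^2\partial_x}
$$

is a word. So is $g^j\,e^{cx^2\partial_y}\,g^{-j}$, which adds $cx^2(1+x)^j$ to $y$. Hence adding to $y$ any polynomial in $x$ divisible by $x^2$ is a word. Up to a linear map on the left, the translate of $\phi$ is $g$, and the translate of $\psi_r$ adds $(1+x)^r-1-rx$ to $y$.

(ii) Let $\mathfrak g_k$ be the space of homogeneous fields of degree $k+1$. For $k\ge1$,

$$
\begin{aligned}
[x^2\partial_x,\,x^{k+1}\partial_y]&=(k+1)x^{k+2}\partial_y,\\
[x^2\partial_x,\,x^ky\,\partial_y]&=kx^{k+1}y\,\partial_y,\\
[x^2\partial_y,\,x^ky\,\partial_x]&=x^{k+2}\partial_x-2x^{k+1}y\,\partial_y .
\end{aligned}
$$

Thus $[\mathfrak g_1,\mathfrak g_k]$ contains $x^{k+2}\partial_x$ and $x^{k+2}\partial_y$. It is invariant under linear changes of coordinates, and powers of linear forms span the homogeneous polynomials. So it equals $\mathfrak g_{k+1}$.

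The jets in question form a connected Lie group whose Lie algebra is generated by $\mathfrak g_1$. By the Chow–Rashevskii theorem, such a group is generated by the one-parameter subgroups of $\mathfrak g_1$. It is therefore the union of the compact sets $W_L$ of jets of words of length at most $L$ with $\|Q\|\le1$. By Baire's theorem some $W_L$ has interior, so $W_{2L}$ is a neighborhood of the identity. Finitely many of its translates cover any compact set. ∎

### 4.2 One step

Fix $d<\sigma_0<\sigma$. Let $\mathcal N(n)$ be the set of holomorphic maps on the polydisc of radius $e^n$ with $|f-\mathrm{id}|\le e^{-n}$.

**Proposition 4.2.** *There are numbers $\vartheta_1,\dots,\vartheta_m\ge2$ with $\sum_j\vartheta_j^{-\sigma_0}\le1/2$, and an integer $L$, such that the following holds for all large $n$. On $[-2,2]^d$, every $f\in\mathcal N(n)$ is a composition of one map $f_j\in\mathcal N(\vartheta_jn)$ for each $j$ and at most $L$ maps $e^P$ with $\deg P\le2$ and $\|P\|\le e^{-n/5}$.*

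*Proof.* Apply Proposition 3.4 and put $\vartheta_j=\theta_j/4$. Then

$$
\sum_j\vartheta_j^{-\sigma_0}\le4^{\sigma_0}\,2^{d+1}\,\Theta^{d-\sigma_0}\le\tfrac12
$$

for large $\Theta\ge8$. Take $\kappa=1$ and $B=2+\max_j\theta_j$. Let $A$ be a corresponding positive integer, and put $N=A+1$ and $R=e^{n/4}$. The constants below do not depend on $R$ or $f$.

Both $f(0)$ and $Df(0)-I$ are $O(R^{-4})$. We remove the affine part of $f$ with two pulses of this size, one constant and one linear.

In the coordinate $x/R^4$, the remaining map is uniformly bounded on the unit polydisc and tangent to the identity. We remove its $N$-jet by Lemma 4.1(ii). In the coordinate $x$ this takes boundedly many pulses of size $O(R^{-4})$. It leaves a map $h$ with

$$
|h(x)-x|\le CR^4(|x|/R^4)^{N+1}\qquad\text{for }|x|\le cR^4 .
$$

In the coordinate $\xi=\mathbf 1+x/R$, the map $h$ is within $CR^{1-2N}\le R^{-A}$ of the identity on $\mathbb D_R^d$. It therefore factors into conjugates $s_j^{-1}h_js_j$ on a fixed neighborhood of $\xi=\mathbf 1$. For large $R$ this neighborhood contains all $x\in[-2,2]^d$.

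Return to the coordinate $x$. By Lemma 4.1(i), $s_j$ becomes $V_jw_j$, where $V_j$ is a fixed linear map and $w_j$ is a word of fixed length with fields of size $O(1/R)$. Hence

$$
s_j^{-1}h_js_j=w_j^{-1}f_jw_j,\qquad f_j=V_j^{-1}h_jV_j .
$$

The map $f_j$ is holomorphic on a polydisc of radius $cR^{\theta_j+1}\ge R^{\theta_j}$. There it is within $CR^{1-B}\le R^{-\theta_j}$ of the identity. So $f_j\in\mathcal N(\vartheta_jn)$. Finally, all pulses have size at most $C/R\le e^{-n/5}$. ∎

### 4.3 The tree of pulses

Call a map *realizable on $K$* if on $K$ it is the input-output map of a pulsed quadratic neural ODE with the following two properties.

- The pulses satisfy $\|P_j\|\le C\exp(-cj^{1/\sigma_0})$ for some $c,C>0$.
- The weights belong to $G^{\sigma+1}$ and vanish to infinite order at $t=0,1$.

Such an ODE satisfies (1).

**Proposition 4.3.** *If $n_0$ is large, every $f\in\mathcal N(n_0)$ is realizable on $[-1,1]^d$.*

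*Proof.* Apply Proposition 4.2 to $f$, then to each $f_j$, and so on. This produces a tree. A vertex $v$ carries a map in $\mathcal N(n_v)$ and at most $L$ pulses of size at most $e^{-n_v/5}$. Its children have parameters $\vartheta_jn_v$. Summing over generations gives

$$
\sum_v(n_0/n_v)^{\sigma_0}\le2. \tag{2}
$$

Thus at most $2(n/n_0)^{\sigma_0}$ vertices have $n_v\le n$. Listing the pulses by increasing $n_v$ gives the required decay.

We assign to $v$ a time interval of length $(n_0/n_v)^{\sigma_0}$, starting with $[0,1]$ at the root. The intervals of its children need at most half of this length. Give each pulse of $v$ a fraction $1/(2L)$ of the length, and arrange pulses and children in the order in which they act.

Use for each pulse a rescaled copy of one bump function of Gevrey order $1+\sigma-\sigma_0$. The $k$-th time derivative of a pulse at $v$ is then bounded by

$$
C^{k+1}\,k!^{\,1+\sigma-\sigma_0}\;n_v^{\sigma_0(k+1)}e^{-n_v/5}.
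$$

For fixed $k$ these bounds are summable over $v$, by (2). So the weights are smooth, and they vanish to infinite order at the endpoints. At any time at most one pulse contributes, and

$$
\sup_{n>0}\,n^{\sigma_0(k+1)}e^{-n/5}\le C^{k+1}k!^{\,\sigma_0}.
$$

Hence the weights belong to $G^{\sigma+1}$.

It remains to identify the input-output map. By (2), $\sum_ve^{-n_v/5}$ tends to zero as $n_0\to\infty$. For large $n_0$, the maximal displacements on $[-2,2]^d$ of all pulses and all vertex maps therefore sum to less than $1$. Points starting in $[-1,1]^d$ stay in $[-2,2]^d$ under any composition of distinct ones among these maps. This justifies substituting the factorizations into one another. The Lipschitz constants of all pulses on $[-2,2]^d$ have bounded product.

Expand all vertices with $n_v\le n$. This writes $f$ as a composition of their pulses and $O(n^{\sigma_0})$ unexpanded maps, each within $e^{-n}$ of the identity. Deleting the unexpanded maps changes the result by $O(n^{\sigma_0}e^{-n})$. What remains is the input-output map of the truncated weights. These converge in $L^1$ to the full weights as $n\to\infty$, so the full input-output map is $f$. ∎

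## 5 Transformers, feedforward networks and gauge fixing

Consider $n$ tokens $x_I\in\mathbb R^{d_0}$ and put $d=nd_0\ge2$. A residual self-attention layer is the map $x\mapsto x+h(x)$, where

$$
h_I=\sum_J\varphi\big((x_IW^{(q)})(x_JW^{(k)})^T\big)\,x_JW^{(v)} .
$$

Here $\varphi$ is the softmax over $J$ or the identity. In both cases $h$ is analytic. On any given closed ball, $\|Dh\|<1$ when $W^{(v)}$ is small, and the layer is then an orientation-preserving embedding. Theorem 2.1 has the following consequence.

**Corollary 5.1.** *Let $d\ge2$ and $\sigma>d$, and let $K\subset\mathbb R^d$ be a closed ball. On $K$, each of the following is exactly an integrated quadratic neural ODE, with pulses satisfying (1) and weights in $G^{\sigma+1}$:*

1. *a residual self-attention layer that is an orientation-preserving embedding near $K$;*
2. *a feedforward network of constant width $d$ whose activation is analytic with positive derivative, and whose weight determinants have positive product;*
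3. *the input-output map of a neural ODE with an analytic, globally Lipschitz force.*

The cubic equation of Hashimoto et al. (2024) is not exact in the simplest case. For one scalar token, $\dot x=w(t)x+\lambda(t)x^3$ gives $ax(1-cx^2)^{-1/2}$, which equals $x+\Lambda x^3$ only if $\Lambda=0$. For $d\ge2$, the corollary removes the perturbative error and restores the softmax. The price is that the quadratic force acts on all $nd_0$ coordinates and need not respect the token structure.

In the third case, let $\Phi_t$ be the original flow and $\Psi_t$ the quadratic one. The map

$$
(t,\Phi_t(x))\mapsto(t,\Psi_t(x))
$$

is a spacetime diffeomorphism between the regions swept out by the data, and it is the identity at $t=0$ and $t=1$. Requiring the force to be quadratic is therefore an attainable gauge condition.

The representation also gives nested finite networks. By Gronwall's inequality, keeping only the pulses $P_1,\dots,P_N$ gives error $O(\exp(-N^{1/\sigma}/2))$. Accuracy $\epsilon$ thus needs $O(\log^\sigma(1/\epsilon))$ layers $e^{P_j}$. Higher accuracy is reached by inserting layers, without changing those already present.

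## 6 Conclusions

The integrated relation extends, at degree two and without hidden variables, to every orientation-preserving analytic embedding of a compact convex set in dimension $d\ge2$. The critical exponent for the decay of the pulses is exactly $d$.

We have not decided the endpoint $\sigma=d$ in (1). The critical Gevrey order is determined only to lie in $[d,d+1]$, and the extra unit in our upper bound comes from switching each pulse off before the next begins. The lower bound concerns a random analytic map, so special families such as attention layers may admit faster decay.

## 7 Impact statement

This work concerns exact representation. It proposes no training method, and the constants in the construction have not been optimized.

## A Proof of Lemma 3.1

Put $t_k=(1+2^{-k})/2$ and $\delta_k=2^{-k-4}$, so that $t_{k+1}=t_k-4\delta_k$. Starting with $h_0=f$, we construct holomorphic maps $h_k=\mathrm{id}+c_k$ on $D_{t_k}$ with $|c_k|\le\epsilon_k:=32^{-k}\epsilon$.

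By (b), $c_k=a_{1,k}+a_{2,k}$ on $D_{t_k-\delta_k}$. These fields and their push-forwards are bounded by

$$
\eta_k=M\delta_k^{-2}\epsilon_k=256\,M8^{-k}\epsilon .
$$

By (a) and Cauchy's estimate, the derivatives of $c_k,a_{1,k},a_{2,k}$ are bounded by $M\eta_k/\delta_k$ on $D_{t_k-2\delta_k}$. For small $c_0$ we have $4\eta_k\le\delta_k/M$. Hence

$$
h_{k+1}=e^{-a_{1,k}}\,h_k\,e^{-a_{2,k}}
$$

is defined on $D_{t_{k+1}}$. The first-order terms cancel, and so

$$
|c_{k+1}|\le CM\eta_k^2/\delta_k\le C'M^3\,32^k\epsilon_k^2\le\epsilon_{k+1},
$$

again for small $c_0$. This completes the induction.

The total displacement $\sum_k\eta_k\le CM\epsilon$ is a small fraction of $1/M$. All intermediate points in the identity

$$
f=e^{a_{1,0}}\cdots e^{a_{1,k}}\;h_{k+1}\;e^{a_{2,k}}\cdots e^{a_{2,0}}\quad\text{on }K \tag{3}
$$

therefore lie in $K'$. There $s_i$ conjugates the flow of $a_{i,k}$ to that of $\tilde a_{i,k}$.

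Consider the products $e^{\tilde a_{1,0}}\cdots e^{\tilde a_{1,k}}$ and $e^{\tilde a_{2,k}}\cdots e^{\tilde a_{2,0}}$. They are holomorphic and within $CM\epsilon$ of the identity on the $1/(2M)$-neighborhoods of $E_1'$ and $E_2'$ respectively. By Cauchy's estimate their derivatives are bounded by $2$ on the $1/(4M)$-neighborhoods. Successive products thus differ by $O(\eta_k)$ on $E_i'$, and they converge uniformly to maps $f_1,f_2$. Letting $k\to\infty$ in (3) proves the lemma. ∎

## B Proof of Theorem 2.1

Realizability is preserved by restriction, by composition (concatenate the weights) and by inversion (reverse time). Orientation-preserving affine maps are realizable on every compact set, since a matrix of positive determinant is a product of two exponentials.

Let $I=(-2,2)^d$. Call a complex neighborhood $D$ of $I$ *good* if, for every compact $K\subset I$, all holomorphic maps on $D$ that are uniformly close enough to the identity are realizable on $K$. By Proposition 4.3 and a dilation, $\mathbb D_R^d$ is good for some $R>2$. We fix this $R$.

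**Step 1. Entire forces.** Suppose that a force is continuous in $(t,x)$ and holomorphic in $x$ near the closure of a bounded good domain. Suppose also that the trajectories from a compact set $K$ stay in $[-1,1]^d$. Dividing $[0,1]$ into short intervals shows that its input-output map is realizable on $K$.

After a dilation, this applies to any force that is entire in $x$, on any compact set whose trajectories exist up to time $1$. In particular, $u(t)=\arctan(tx)/t$ solves

$$
\dot u=\frac{\sin(2tu)-2tu}{2t^2},\qquad u(0)=x,
$$

and the right side is entire in $(t,u)$. So applying $\arctan$ to one coordinate is realizable on every compact set.

**Step 2. Thin domains are good.** We show that every product $D=U_1\times\dots\times U_d$ of bounded open neighborhoods of $[-R,R]$ is good. For $\operatorname{Im}\zeta>0$, let $\Delta_\zeta$ be the union of the disc $\{|z-\zeta|<e^{-4R}|z-\bar\zeta|\}$ and its conjugate.

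Let $p$ be the number of factors that do not contain $\overline{\mathbb D_R}$. If $p=0$, then $D$ is good. Otherwise let $m$ be the least number of sets $\Delta_\zeta$ that cover $\overline{\mathbb D_R}$ together with one such factor. This number is finite by compactness. We use lexicographic induction on $(p,m)$.

Write $D=U\times H$, where $U$ is that factor, and let $\Delta=\Delta_\zeta$ belong to the cover. For small $\eta>0$, let $D_t=U^t\times H^t$ be the set of points at distance greater than $(2-t)\eta$ from the complement of $D$.

Given $t'<t$, choose a smooth conjugation-invariant cutoff $\chi$, supported in $U^t$ and equal to $1$ on $U^{t'}$, with gradient $O(1/(t-t'))$. For a bounded holomorphic field $c$ on $D_t$, the Cauchy–Pompeiu formula gives

$$
c(z,x')=\frac1\pi\int\frac{c(w,x')\,\bar\partial\chi(w)}{z-w}\,dA(w)\qquad\text{on }D_{t'} .
$$

Let $a_1$ be the integral over $\Delta$, and let $a_2$ be the remainder. Both are bounded by $C\sup|c|/(t-t')$ for all $z$. As a function of $z$, the field $a_2$ is holomorphic on $U^{t'}\cup\Delta$. The field $a_1$ is holomorphic on $U^{t'}$ and outside $\overline\Delta$, including at infinity.

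Put $z=\operatorname{Re}\zeta+\operatorname{Im}\zeta\,\tan u$. Since $(z-\zeta)/(z-\bar\zeta)=-e^{2iu}$, the disc $|u|<2R$ is mapped outside $\overline\Delta$. Passing from $z$ to $u$ multiplies the first component of $a_1$ by $\cos^2u/\operatorname{Im}\zeta$. Lemma 3.1 therefore applies, for any compact $K\subset I$ and all large $M$, with

$$
s_1(z,x')=\Big(\arctan\frac{z-\operatorname{Re}\zeta}{\operatorname{Im}\zeta},\,x'\Big),\qquad E_1=\mathbb D_{2R}\times H^0,
$$

$$
s_2=\mathrm{id},\qquad E_2=(U^0\cup\Delta)\times H^0 .
$$

For small $\eta$ and large $M$, both $E_1'$ and $E_2'$ are products of neighborhoods of $[-R,R]$ with smaller $(p,m)$. So they are good. Moreover $K'$ and $s_1(K')$ are compact subsets of $I$. By Step 1, $s_1$ and its inverse are realizable on the compact sets involved. Hence every map $f=s_1^{-1}f_1s_1f_2$ that is close enough to the identity on $D$ is realizable on $K$.

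**Step 3. Analytic forces on a box.** A force that is analytic on $[0,1]\times\mathbb R^d$ extends holomorphically to a product neighborhood of any cube. By Steps 1 and 2 and a dilation, its input-output map is realizable on any compact set whose trajectories exist. The same holds for a force analytic on $[0,1]\times\Omega$, where $\Omega$ is a bounded open box containing the trajectories. Indeed, coordinatewise $\arctan$ followed by an affine map identifies $\mathbb R^d$ with $\Omega$.

**Step 4. Embeddings of a box.** Let $K$ be a closed box centered at $0$, and let $K^+$ be a slightly larger concentric box in the domain of $f$. After an affine change we may assume $f(0)=0$ and $Df(0)=\mathrm{id}$.

The maps $f(tx)/t$ form a smooth isotopy of embeddings of $K^+$ from the identity to $f$. Extend its velocity field by a cutoff, and approximate it in $C^1$ on a large compact set by a polynomial in $(t,x)$. Let $g$ be the time-one map of this polynomial force. Then $h=g^{-1}f$ is analytic, and it can be made arbitrarily $C^1$-close to the identity on $K^+$.

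The maps $h_t=\mathrm{id}+t(h-\mathrm{id})$ are then embeddings, and there is an open box $\Omega$ with $h_t(K)\subset\Omega\subset h_t(K^+)$ for all $t$. Their velocity field $(h-\mathrm{id})\circ h_t^{-1}$ is analytic on $[0,1]\times\Omega$. So $h$ is realizable on $K$ by Step 3, and $g$ is realizable on $h(K)$ by Step 1. Thus $f=gh$ is realizable on $K$.

**Step 5. Convex sets.** Let $\Omega\supset K$ be an open convex set on which $f$ is an embedding. Take an orientation-preserving diffeomorphism $\mathbb R^d\to\Omega$, and a closed box $K_1$ whose interior contains the preimage of $K$. Polynomial approximation in $C^1$ gives an orientation-preserving analytic embedding $\psi$ of a neighborhood of $K_1$ with $K\subset\psi(K_1)\subset\Omega$. By Step 4, both $\psi$ and $f\psi$ are realizable on $K_1$. Hence $f=(f\psi)\psi^{-1}$ is realizable on $K$. ∎
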